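# The Computation-Communication Trade-off of Multi-Round Coded Distributed Computing with Black-Box Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one round of MapReduce on $K$ nodes, a computation load $r$ lowers the communication load to $(1-r/K)/r$. Cascaded designs, which compute each output function at several nodes, were introduced to carry this gain through consecutive rounds. We determine how much of it survives. We consider long jobs with black-box Map and Reduce functions, long intermediate values and a shared multicast link, and we measure $r$ by the parallel Map time. If the output of each Reduce function is $\beta$ times as long as its input, for a fixed $\beta>0$, the optimal average load per round is

$$(1+o(1))\,\min\{\beta,1\}\left(1-\frac rK\right)\frac{\ln\ln r}{\ln r}$$

as $r\to\infty$, uniformly in $K>r$. It is attained by a hypercube design whose dimension decreases geometrically and is periodically restored. The converse allows data-dependent scheduling, overlapping rounds and nonlinear coding across rounds. When nodes compute all intermediate values of the files they map, we also find the exact limit of the trade-off as $K\to\infty$ for every $r>1$. If in addition the rounds are synchronous and $\beta\ge 1/2$, the best possible load of the busiest round tends to $1/4$ as $r\to\infty$ and $r/K\to0$.

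## I. Introduction

Li *et al.* [1] showed that mapping every file at $r$ nodes reduces the traffic of a MapReduce shuffle by a factor of $r$. Many jobs, however, consist of a long sequence of rounds, in which the outputs of one round are the files of the next. Only the first placement is free. The replication needed by each later round has to be paid for on the shared link.

For this reason, [1] also introduced *cascaded* computing, where each output function is computed at $s$ nodes. Woolsey, Chen and Ji [2] used a single hypercube to assign both files and functions. In their design $s=r$, and each round reproduces the placement required by the next. The question behind this design is whether the multiplicative gain can be sustained over a whole job.

Later work has mostly studied one cascaded round in isolation. For fixed $s=r$ and $K\to\infty$, the loads of [1], [2] and the improved design [3] all tend to $r/(2r-1)>1/2$. Cheng *et al.* [4] reached loads near $1/2$ with few files, and Zhang *et al.* [5] gave binary schemes for the case where $s$ divides $r-1$. Li, Maddah-Ali and Avestimehr [6] obtained achievable loads for multistage dataflows, with a separate computation load in each stage. The converses in [1], [7], [8] concern a single exchange with a fixed assignment. Trade-offs between parallel time and uncoded communication go back to Papadimitriou and Ullman [9]. To our knowledge, the optimal coded load of a long job was not known, even in order of magnitude.

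*Contributions:* We treat the Map and Reduce functions as black boxes and optimize over the whole job.

First, we give a sawtooth schedule whose average load tends to zero as $r$ grows. It spends replication gradually and restores it with one broadcast (Section III).

Second, and this is the main result, we prove that no scheme does asymptotically better (Theorem 2). For jobs that preserve the data size, the best gain over the uncoded load $1-r/K$ is $(1+o(1))\ln r/\ln\ln r$. Thus the gain is unbounded, but it is exponentially smaller than in a single round.

Third, when nodes map whole files, we determine the limiting trade-off for many nodes exactly (Theorem 3). We also show that bursts are unavoidable: in synchronous schemes that preserve the data size, some round has load at least $(1-r/K)^2/4$, and the constant $1/4$ is the best possible (Theorem 4).

## II. Network Model and Problem Formulation

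We write $[n]=\{1,\dots,n\}$. A network of $K$ nodes runs $D$ rounds of the model of [1], [2]. Each round has $N$ files and $Q=N$ output functions. For $t\in[D]$ and $q,n\in[N]$,

$$v_{t,q,n}=g_{t,q,n}(w_{t,n}),\qquad w_{t+1,q}=h_{t,q}(v_{t,q,1},\dots,v_{t,q,N}). \tag{1}$$

Each intermediate value $v_{t,q,n}$ has $T$ bits. Each file $w_{t,n}$ has $B=\lceil\beta NT\rceil$ bits, where $\beta>0$ is fixed, so that $\beta=1$ describes a job that preserves the data size. Put $\bar\beta=\min\{\beta,1\}$. The files of round 1 are known to all nodes. Each final file $w_{D+1,q}$ must be announced, at no cost, by a designated node.

The Map functions $g$ and Reduce functions $h$ are *black boxes*: a node can access a function only by calling it on an argument of its choice. A scheme consists of $\Gamma=2^{o(T)}$ steps of three types.

- **Map step:** every node may make one Map call.
- **Reduce step:** every node may make one Reduce call.
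- **Shuffle step:** one node multicasts one bit to all others.

The type of a step, and the sender in a Shuffle step, are determined by the step number and the bits sent so far. What a node calls or sends is an arbitrary function of those bits, its random coins and the answers to its own earlier calls. Memory is unlimited, and different nodes may work on different rounds at the same time.

A scheme is *valid* if it succeeds with probability at least $1/2$ when all functions in (1) are drawn independently and uniformly at random. Every scheme that works for all functions is valid. The schemes constructed below work for all functions.

Following [2], we consider two design options.

1. *Only necessary intermediate values.* A Map call evaluates one function $g_{t,q,n}$, and a Map step takes one unit of time.
2. *All intermediate values.* A Map call evaluates $g_{t,1,n},\dots,g_{t,N,n}$ on one argument, and a Map step takes $N$ units of time.

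As in [1], Reduce calls are not charged.

The pair $(r,L)$ is *feasible* if, for infinitely many $D$, there is an $N$ with the following property. For all large $T$, some valid scheme always uses Map time at most $rDN^2/K$ and sends at most $(L+o(1))DN^2T$ bits. The computation-communication function is

$$L_K^*(r)=\inf\{L:(r,L)\text{ is feasible}\},\qquad 1<r<K.$$

When each round is balanced over the nodes, $r$ is the usual computation load, averaged over the rounds. Charging for time, as in [7], is needed because a single node could otherwise run the entire job with no repetition and no communication.

## III. Sawtooth Computing Approach

We take $N=K^d$ and label the files and functions of each round by the points of the hypercube $[K]^d$. A round has *dimension* $a\le d$ if each file $n=(n_1,\dots,n_d)$ is mapped by the nodes $n_1,\dots,n_a$. This is a variant of the lattice of [2] in which all axes carry the same nodes, so that the dimension can change from round to round.

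### A. An Example (Period 3)

Let $\beta=1$ and repeat the dimensions $21,5,1$.

In a round of dimension 5, function $q$ is reduced only by node $q_1$, since the next round has dimension 1. Split each intermediate value into five packets. Starting from a pair $(q,n)$, rotate the coordinates $(q_1,n_2,n_3,n_4,n_5)$ cyclically to obtain five pairs. Node $n_1$ knows all five corresponding values and multicasts the XOR of one packet from each. Each of the five receivers knows four of these packets and recovers the fifth. The load is $1/5$.

In a round of dimension 21, function $q$ is reduced by $q_1,\dots,q_5$. We now rotate 25 coordinates. Each receiver knows 20 of the 25 packets, so five linear combinations suffice. The load is again $1/5$.

In a round of dimension 1, all intermediate values are multicast uncoded, with load 1. Any node can then compute any output, so the next round may return to dimension 21.

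On average, $r=9$ and $L=7/15$. The constant dimension 9 gives $9/17$, and no constant dimension, however large, gives less than $1/2$.

### B. General Scheme

Consider a round of dimension $a$ followed by a round of dimension $a'$, where $a'=1$ after the last round. Choose $s\in\{1,a'\}$ and put $\gamma=a+s-1$. We omit the round index. The shuffle below is a cyclic simplification of the Vandermonde shuffle of [1].

- **Map Phase:** Nodes $n_1,\dots,n_a$ compute all intermediate values of file $n$. Each node maps at most $aN/K$ files.
- **Shuffle Phase:** Let $\rho$ act on pairs $z=(q,n)$ by cyclically shifting the $\gamma$ coordinates $(q_1,\dots,q_s,n_2,\dots,n_a)$. Split $v_z$ into packets $v_z^{(0)},\dots,v_z^{(\gamma-1)}$ in the field of size $2^{\lceil T/\gamma\rceil}$. Fix distinct nonzero field elements $\xi_0,\dots,\xi_{\gamma-1}$. For every $z$, node $n_1$ multicasts
$$\sum_{i=0}^{\gamma-1}\xi_i^{\,j}\,v^{(i)}_{\rho^iz},\qquad j=0,\dots,s-1. \tag{2}$$
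- **Reduce Phase:** Nodes $q_1,\dots,q_s$ compute output $q$. If $s<a'$, node $q_1$ multicasts it.

Node $n_1$ can form (2) because $\rho$ does not move the coordinate $n_1$. A node occupying one of the rotated coordinates is moved to a file coordinate by $a-1$ of the $\gamma$ shifts. It knows these $a-1$ packets and solves a Vandermonde system for the other $s$.

The packet $v^{(i)}_{z'}$ occurs in (2) for $z=\rho^{-i}z'$, whose rotated coordinates include all reducers of $z'$. Hence every reducer obtains all its inputs, and the placement of the next round is in place.

### C. Achievable Computation and Communication Load

Normalized by $N^2T$, the messages (2) have load $s/(a+s-1)$ as $T\to\infty$. Multicasting the outputs has load $\beta$. The better choice of $s$ therefore costs

$$\ell(a,a')=\min\left\{\frac{a'}{a+a'-1},\ \frac1a+\beta\right\}\le 1. \tag{3}$$

For a cycle $\mathbf a=(a_1,\dots,a_m)$ of positive integers, with $a_{m+1}=a_1$, define

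$$r(\mathbf a)=\frac1m\sum_{i=1}^m a_i,\qquad L(\mathbf a)=\frac1m\sum_{i=1}^m\ell(a_i,a_{i+1}).$$

Let $\Lambda(r)$ be the infimum of $L'$ over all points $(r',L')$ with $r'\le r$ in the convex hull of the points $(r(\mathbf a),L(\mathbf a))$.

**Theorem 1.** *Under either design option, $L_K^*(r)\le\Lambda(r)$.*

*Proof.* Take a convex combination of cycles with weights $\alpha_i$, periods $m_i$ and mean dimension at most $r$. Run $\lfloor\alpha_iD/m_i\rfloor$ periods of cycle $i$, and use dimension 1 in the remaining $O(1)$ rounds. The dimensions sum to at most $rD$. The junctions and the remaining rounds add $O(1/D)$ to the average load. ∎

**Corollary 1.** *Under either design option, if $b\ge2$ and $m\ge1$ are integers with $2b^m\le r<K$, then*

$$L_K^*(r)\le\frac{K-r}{K-2b^m}\left(\frac{\bar\beta}{m}+\frac1{b+1}\right). \tag{4}$$

*Proof.* Let $y_j=1+b+\dots+b^j<2b^j$ and use the sawtooth cycle $(y_m,\dots,y_1)$. Since $y_j-1=by_{j-1}$, each descending transition costs at most $1/(b+1)$. The return from $y_1=b+1$ to $y_m$ costs at most $\bar\beta+1/(b+1)$.

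Run this cycle in the last $\lceil\alpha D\rceil$ rounds, where $\alpha=(K-r)/(K-2b^m)$. Every node computes the earlier rounds by itself, without communication. The computation load is at most $(1-\alpha)K+2\alpha b^m=r$. ∎

Now take $b=\lceil\ln r\rceil$ and $m=\lfloor\log_b(r/2)\rfloor-1$. Then $2b^m\le r/\ln r$ and $m\sim\ln r/\ln\ln r$. Uniformly in $K>r$, (4) becomes

$$L_K^*(r)\le(1+o(1))\,\bar\beta\left(1-\frac rK\right)\frac{\ln\ln r}{\ln r}. \tag{5}$$

## IV. Performance Analysis and Discussion

### A. The Requirement of $N$ and $Q$

The scheme behind (5) needs $N=Q\le K^{r/\ln r}$. For $K\ge3r$ and large $r$, this is exponentially smaller in $r$ than the $(K/r)^r$ of [2]. We do not claim that it is minimal. The lower bounds below hold for every $N$.

### B. Optimality

Our main theorem states that (5) is tight, including its constant.

**Theorem 2.** *Fix $\beta>0$. In the black-box model of Section II, under either design option,*

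$$L_K^*(r)=(1+o(1))\,\min\{\beta,1\}\left(1-\frac rK\right)\frac{\ln\ln r}{\ln r}$$

*as $r\to\infty$, uniformly in $K>r$.*

The converse is proved in Appendices A and B. For each round, we consider the smallest set of nodes that together map almost all of its files. In a stretch of the job that sends less than one broadcast's worth of bits, the size of this set either equals one or, with few exceptions, grows by a factor of about $\ln r$ per round. Rounds of the first kind take a long time. There is room for only about $\ln r/\ln\ln r$ rounds of the second kind.

When $K\gg r$, a small load $L$ requires $r\approx1/L$ in a single round. By Theorem 2, a long job requires

$$r=\exp\left((1+o(1))\frac{\bar\beta}{L}\ln\frac1L\right).$$

Shrinking the outputs by a fixed factor changes only the constant in the exponent.

The next theorem, proved in Appendix C, also covers small $r$.

**Theorem 3.** *Under design option 2, for every $\beta>0$ and $1<r<K$,*

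$$\Lambda(r)-3\sqrt{r/K}\ \le\ L_K^*(r)\ \le\ \Lambda(r).$$

*In particular, $\lim_{K\to\infty}L_K^*(r)=\Lambda(r)$.*

In this limit, nothing is gained from unequal replication within a round, adaptive scheduling or coding across rounds.

These converses rely on the black-box assumption, and functions with known structure may allow smaller loads. The exact value for finite $K$, and the exact limit under option 1, remain open.

### C. Peak Communication Load

The sawtooth concentrates its traffic in a few rounds, so we ask whether the traffic can be spread evenly.

Call a scheme under option 2 *synchronous* if all Map calls of round $t$ are made in one Map phase containing no Shuffle step, these phases occur in order, and each node maps at most $rN/K$ files in each phase. The load of round $t$ is the number of bits sent after its Map phase and before the next one, divided by $N^2T$. Define $L_K^{\rm pk}(r)$ in the same way as $L_K^*(r)$, but for synchronous schemes in which every round has load at most $L+o(1)$.

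**Theorem 4.** *Let $\beta\ge1/2$. Then $L_K^{\rm pk}(r)\ge\frac14(1-r/K)^2$. If $b,m\ge2$ are integers and $r\ge b^{2m}$, then*

$$L_K^{\rm pk}(r)\le\frac14\left(1+\frac1m\right)^2+\frac1b.$$

*Hence $L_K^{\rm pk}(r)\to1/4$ as $r\to\infty$ and $r/K\to0$.*

Appendix D gives the proof. Its quantile argument and two-level construction are adapted from the classical $3/4$ bound for nontransitive random variables [10].

## Appendix A: The Traffic in a Window

Throughout the appendices, $K,N,D$ are fixed while $T\to\infty$. Only afterwards do we let $D\to\infty$.

A call is *correct* if its argument is the one that the function has in (1). A node *produces* a value when it correctly calls the function defining that value. It *uses* a value when it correctly calls a function having that value as an input. Correctly announcing a final file counts as using it, through a dummy call in step $\Gamma+1$. An execution is *causal* if every value, apart from the files of round 1, is produced by some node before it is first used.

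Consider a successful causal execution. Let $\tau_t$ be the step of the first correct Map call of round $t$, and let $\tau_{D+1}=\Gamma+1$. A *window for rounds $i,\dots,j$* is an interval of steps that starts at $\tau_i$ and in which every file of round $j$ is used. Causality gives the following facts.

- The $\tau_t$ increase, and $[\tau_i,\tau_{j+1})$ is a window.
- No function of round $i$ or later is correctly called before $\tau_i$.
- Every function of rounds $i,\dots,j-1$ is correctly called inside the window.

Let $\mathcal A_{t,q,n}$ and $\mathcal B_{t,q}$ be the sets of nodes that correctly call $g_{t,q,n}$ and $h_{t,q}$ in the window. Put $\mathcal A_{t,n}=\bigcup_q\mathcal A_{t,q,n}$. Let $\mathcal U$ consist of the following values, for $i\le t<j$.

| Value $u$ | Producers $P_u$ | Users $C_u$ | Weight $\omega_u$ |
|---|---|---|---|
| $v_{t,q,n}$ | $\mathcal A_{t,q,n}$ | $\mathcal B_{t,q}$ | $1/N^2$ |
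| $w_{t+1,q}$ | $\mathcal B_{t,q}$ | $\mathcal A_{t+1,q}$ | $\beta/N$ |

All sets in the table are nonempty. Define

$$c(P,C)=\frac{|C\setminus P|}{|P\cup C|-1},$$

with $0/0=0$. The *traffic* of a window is the number of bits sent in it, divided by $N^2T$.

**Lemma 1.** *For large $T$, every valid scheme has a successful causal execution in which the traffic $x$ of every window satisfies*

$$x+o(1)\ge\sum_{u\in\mathcal U}\omega_u\,\mathbf 1\{\text{the first node of }P_u\cup C_u\text{ is not in }P_u\} \tag{6}$$

*for every ordering of the nodes, and*

$$x+o(1)\ge\sum_{u\in\mathcal U}\omega_u\,c(P_u,C_u). \tag{7}$$

*The error term is the same for all windows and orderings.*

For independent values and a fixed assignment, (6) is the acyclic bound of index coding [11], and (7) is the bound of [1], [7], [8]. Here the values depend on one another, and the assignment may depend on the values. Reading a schedule off an execution with random functions is an idea of Dwork, Naor and Wee [12].

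*Proof.* **Step 1: Patterns.** Draw a uniformly random family of functions $f'$. Independently, draw a uniform array $V$ with one entry for each intermediate value and each file after round 1. Overwrite each function of $f'$ at one argument so that (1) holds for $V$.

Proceeding through the functions in the order of (1) shows that the resulting functions are independent and uniform. We may therefore fix $f'$ and the nodes' coins so that the scheme succeeds with probability at least $1/2$ over $V$.

The *pattern* of an execution records, for each node and function, the step of the first correct call, if there is one. There are $(\Gamma+2)^{O(1)}=2^{o(T)}$ patterns.

For a pattern $\pi$, define the *$\pi$-run* as follows. A node's call to a function is answered by the corresponding entry of $V$ if it occurs at the recorded step, or if it later repeats the argument of that step. Every other call is answered by $f'$. By induction on the steps, an execution with pattern $\pi$ coincides with the $\pi$-run. In the $\pi$-run, each action of a node depends only on the earlier bits and on the entries of $V$ that $\pi$ has already delivered to that node.

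Suppose that, according to $\pi$, a value is used before it is produced. In the $\pi$-run, the argument of that call is independent of the value. So $\pi$ has probability at most $2^{-\min\{T,B\}}$. By a union bound, the execution is causal with probability $1-o(1)$.

**Step 2: Entropy bounds.** Fix the pattern $\pi$ of a successful causal execution, a window, an integer $\nu$, and all entries of $V$ outside $\mathcal U$. The bits sent before the window in the $\pi$-run are then fixed. Let $\mathcal E$ be the set of assignments to $\mathcal U$ for which the pattern is $\pi$ and exactly $\nu$ bits are sent in the window.

Suppose that $\mathcal E$ has density at least $2^{-\eta}$, and choose an assignment uniformly from $\mathcal E$. The entropy of $\mathcal U$ is at least its total length minus $\eta$. By the chain rule, any collection of values in $\mathcal U$, conditioned on any disjoint collection, has entropy at least its length minus $\eta$.

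Let $X$ be the $\nu$ bits of the window. Let $Z_k$ be the values in $\mathcal U$ that node $k$ produces in the window, and $Y_k$ those that it produces or uses there. By Step 1, $(X,Z_k)$ determines $Y_k$.

For $S\subseteq[K]$, put $F(S)=H(X\mid Y_{S^c})$, so that $\nu\ge F([K])$. For $k\in S$, let $\delta_k(S)$ be the total length of the values $u$ with $P_u\cup C_u\subseteq S$ and $k\in C_u\setminus P_u$. These values belong to $Y_k$, but not to $Z_k$ or $Y_{S^c}$. Hence

$$\begin{aligned}H(X\mid Z_k,Y_{S^c})&=H(Y_k\mid Z_k,Y_{S^c})+F(S\setminus\{k\})\\&\ge\delta_k(S)-\eta+F(S\setminus\{k\}).\end{aligned} \tag{8}$$

The left side is at most $F(S)$. Removing the nodes from $[K]$ in a given order shows that $\nu+K\eta$ is at least $N^2T$ times the right side of (6).

Next, the sender of each bit of $X$ is determined by the preceding bits. Given these bits and the sender's $Z_k$, the bit itself is determined. Expand the entropies below bit by bit. For each bit and each history, at least one of the terms on the left vanishes, and the others are at most the corresponding term of $F(S)$. Thus

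$$\sum_{k\in S}H(X\mid Z_k,Y_{S^c})\le(|S|-1)F(S). \tag{9}$$

Writing $|u|$ for the length of $u$, we claim that

$$F(S)\ge\sum_{u:\,P_u\cup C_u\subseteq S}|u|\,c(P_u,C_u)-|S|^2\eta.$$

This is trivial for $|S|=1$. For $|S|=n\ge2$, insert (8) and the induction hypothesis into (9). Each value in the sum receives the coefficient

$$\frac{|C_u\setminus P_u|+(n-|P_u\cup C_u|)\,c(P_u,C_u)}{n-1}=c(P_u,C_u).$$

The error is $\frac{n}{n-1}(1+(n-1)^2)\eta\le n^2\eta$, which proves the claim. So $\nu+K^2\eta$ is at least $N^2T$ times the right side of (7).

**Step 3: Union bound.** By Step 2, if $\nu$ falls short of either bound by more than $K^2\eta$, then $\mathcal E$ has density less than $2^{-\eta}$. This holds for every choice of the entries outside $\mathcal U$.

There are $M=2^{o(T)}$ choices of the pattern, the window and $\nu$. Take $\eta=\log_2(4M)=o(T)$. An execution is then noncausal, or successful but in violation of a bound, with probability at most $1/4+o(1)$. This is less than the probability of success. ∎

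From now on we fix the execution given by Lemma 1.

## Appendix B: Proof of Theorem 2

The upper bound is (5). It suffices to prove the lower bound under option 1, which can simulate option 2 in the same Map time.

**Lemma 2.** *Fix $0<\epsilon<1/3$ and an integer $b\ge3$. For large $T$, a window with $W$ rounds, Map time $\Delta N^2$ and traffic at most $(1-3\epsilon)\bar\beta$ satisfies*

$$W\le\Delta+\log_bR+25b/\epsilon^4,\qquad R=\min\{K,\ 1+K\Delta/\epsilon\}.$$

*Proof.* Number the rounds of the window $1,\dots,W$. For a node set $S$, define:

- $p_t(S)$, the fraction of indices $n$ for which $S$ meets $\mathcal A_{t,n}$;
- $\mu_t(S)$, the fraction of pairs $(q,n)$ for which $S$ meets $\mathcal A_{t,q,n}$;
- $e_t(S)$, for $t<W$, the fraction of pairs $(q,n)$ for which $S$ meets $\mathcal A_{t+1,q}$ but not $\mathcal A_{t,q,n}$.

The function $p_t$ is monotone and subadditive in $S$. The definitions give

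$$e_t\ge p_{t+1}(1-p_t),\qquad p_t\ge\mu_t\ge p_{t+1}-e_t,\qquad\sum_t\mu_t(S)\le|S|\Delta. \tag{10}$$

**Step 1: Nested sets.** Let $S_1,\dots,S_{W-1}$ be sets, possibly empty, of which any two are comparable under inclusion. We claim that

$$\sum_te_t(S_t)\le1-2\epsilon. \tag{11}$$

Order the nodes so that each $S_t$ is an initial segment. Consider an index $q$ for which $S_t$ meets $\mathcal A_{t+1,q}$. If $S_t$ misses $\mathcal B_{t,q}$, then $w_{t+1,q}$ is counted in (6), with weight $\beta/N$. Otherwise, every $v_{t,q,n}$ for which $S_t$ misses $\mathcal A_{t,q,n}$ is counted, with weight $1/N^2$.

In both cases the counted weight is at least $\bar\beta$ times the contribution of $q$ to $e_t(S_t)$. So $\bar\beta\sum_te_t(S_t)\le(1-3\epsilon)\bar\beta+o(1)$, which proves (11).

**Step 2: Covers.** Say that $S$ *covers* round $t$ if $p_t(S)\ge1-\epsilon$. Let $\sigma_t\le K$ be the smallest size of such a set. If $S$ covers round $t^*$, then iterating the middle inequalities of (10) and applying (11) gives

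$$p_t(S)\ge\epsilon\quad(t\le t^*),\qquad\mu_t(S)\ge\epsilon\quad(t<t^*). \tag{12}$$

By the last inequality of (10), $\sigma_t\Delta\ge\epsilon$ for $t\ge2$. Hence any two of $\sigma_2,\dots,\sigma_W$ have ratio at most $R$.

**Step 3: Rounds covered by one node.** Suppose that some round has $\sigma_t=1$. Let $t^*$ be the last such round, and let $S$ be a single node covering it. By (10) and (12), $1-p_t(S)\le e_t(S)/\epsilon$ for $t<t^*$. So $\sum_{t<t^*}p_t(S)\ge t^*-1-1/\epsilon$, and

$$\Delta\ge\sum_{t<t^*}\big(p_{t+1}(S)-e_t(S)\big)\ge t^*-3-1/\epsilon.$$

Thus at most $\Delta+3+1/\epsilon$ rounds have $\sigma_t=1$.

**Step 4: Rounds of similar cover size.** For $j\ge1$, let class $j$ consist of the rounds with $2^j\le\sigma_t<2^{j+1}$. Take a smallest cover of the last round in the class, and split it into three parts of size less than $2^j$.

Let $t$ be an earlier round of the class. No part covers $t$, while the values of $p_{t+1}$ on the parts sum to at least $\epsilon$ by (12). By (10), the values of $e_t$ on the parts sum to at least $\epsilon^2$. Applying (11) to each part separately shows that the class has at most $1+3/\epsilon^2\le4/\epsilon^2$ rounds.

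**Step 5: Rounds of slow growth.** Call a round $t$ *crowded* if $\sigma_t\ge2$ and some later round has a cover of size at most $b\sigma_t$. Since $\lfloor\sigma_t/2\rfloor\ge\sigma_t/3$, this cover splits into at most $3b$ parts of size at most $\sigma_t/2$. By (12), one part $G_t$ satisfies $p_{t+1}(G_t)\ge\epsilon/(3b)$.

Select one crowded round from each even class that has one. For a selected round $t$ in class $j$, let $S_t$ be the union of the sets $G_{t'}$ over the selected rounds $t'$ in classes at most $j$. For all other rounds let $S_t$ be empty. These sets are nested, and for a selected $t$,

$$|S_t|\le\sigma_t/2+2^{j-2}+2^{j-4}+\cdots<\sigma_t.$$

So $S_t$ does not cover $t$, and $e_t(S_t)\ge\epsilon^2/(3b)$ by (10). By (11), at most $3b/\epsilon^2$ even classes contain a crowded round. The same holds for the odd classes. With Step 4, there are at most $24b/\epsilon^4$ crowded rounds.

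**Step 6: The remaining rounds.** Consider the rounds $t\ge2$ that have $\sigma_t\ge2$ and are not crowded. From each of them to the next, $\sigma_t$ grows by a factor greater than $b$. By Step 2, there are at most $1+\log_bR$ of them. Adding round 1 and the counts from Steps 3 and 5, and using $5+1/\epsilon\le b/\epsilon^4$, proves the lemma. ∎

We now cut the execution into pieces of bounded traffic, in the manner of Hong and Kung [13]. Let $(r,L)$ be feasible, let $x_t$ be the traffic in $[\tau_t,\tau_{t+1})$, and put $\kappa=(1-3\epsilon)\bar\beta$. Mark round $t$ if

$$\lfloor(x_1+\dots+x_t)/\kappa\rfloor>\lfloor(x_1+\dots+x_{t-1})/\kappa\rfloor.$$

At most $J=(L+o(1))D/\kappa$ rounds are marked. The unmarked rounds form at most $J+1$ maximal runs. These runs give disjoint windows, each with traffic less than $\kappa$, whose values of $\Delta$ sum to at most $rD/K$.

Let $r$ be large. Put $\theta=0$ if $K\le r\ln r$, and $\theta=K/(\epsilon r\ln r)$ otherwise. In both cases $R\le(r\ln r)(1+\theta\Delta)$, so

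$$\log_bR\le\log_b(r\ln r)+\theta\Delta.$$

Sum Lemma 2 over the runs, add the marked rounds and divide by $D$. Letting $T\to\infty$ and then $D\to\infty$ gives

$$1-\frac rK-\frac{\theta r}{K}\le\frac L\kappa\left(1+\log_b(r\ln r)+\frac{25b}{\epsilon^4}\right). \tag{13}$$

Now fix $\epsilon$ and let $r\to\infty$. If $\theta\ne0$, then $r/K<1/\ln r$ and $\theta r/K=1/(\epsilon\ln r)$. So the left side of (13) is $(1-o(1))(1-r/K)$, uniformly in $K$. With $b=\lceil\ln r/(\ln\ln r)^2\rceil$, the bracket on the right is $(1+o(1))\ln r/\ln\ln r$. Therefore

$$L\ge(1-o(1))(1-3\epsilon)\,\bar\beta\left(1-\frac rK\right)\frac{\ln\ln r}{\ln r}.$$

Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

## Appendix C: Proof of Theorem 3

The upper bound is Theorem 1. The function $\Lambda$ is convex and nonincreasing on $[1,\infty)$. A supporting line at $r>1$ gives $\lambda\ge0$ such that

$$L(\mathbf a)+\lambda r(\mathbf a)\ge\Lambda(r)+\lambda r\quad\text{for every cycle }\mathbf a. \tag{14}$$

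Consider a window with rounds numbered $1,\dots,W$, traffic $x$ and Map time $\Delta N^2$. Under option 2, $\mathcal A_{t,q,n}=\mathcal A_{t,n}$, and each node maps at most $\Delta N$ files in the window.

Draw $n_1,\dots,n_W$ independently and uniformly from $[N]$. Put $A_t=\mathcal A_{t,n_t}$ and $B_t=\mathcal B_{t,n_{t+1}}$, and let $a_t$ and $s_t$ be their sizes. Then (7) reads

$$x+o(1)\ge\sum_{t<W}\mathbb E\big[c(A_t,B_t)+\beta\,c(B_t,A_{t+1})\big].$$

From the definition of $c$,

$$c(A_t,B_t)\ge\frac{s_t}{a_t+s_t-1}-\frac{|A_t\cap B_t|}{s_t}.$$

The sets $A_t$ and $B_t$ are independent, and each node lies in $A_t$ with probability at most $\Delta$. So the last fraction has mean at most $\Delta$.

We next show that

$$\frac{s_t}{a_t+s_t-1}+\beta\,c(B_t,A_{t+1})\ge\ell(a_t,a_{t+1}).$$

If $s_t\ge a_{t+1}$, the first term alone suffices. Otherwise $c(B_t,A_{t+1})\ge(a_{t+1}-s_t)/(a_{t+1}-1)$. The resulting lower bound is concave in $s_t$ on $[1,a_{t+1}]$, and its values at the endpoints are the two terms of (3). This proves the inequality.

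Closing $(a_1,\dots,a_W)$ into a cycle adds one transition, of cost at most 1. Also $\sum_t\mathbb E[a_t]\le K\Delta$. Applying (14) to this random cycle gives

$$x+1+W\Delta+\lambda K\Delta+o(1)\ge W\big(\Lambda(r)+\lambda r\big).$$

Sum over $\lfloor D/W\rfloor$ disjoint windows and divide by $D$. In the limit, every feasible pair satisfies $L+1/W+Wr/K\ge\Lambda(r)$. The choice $W=\lceil\sqrt{K/r}\rceil$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Converse.* Let $D>K$ and $y=(1-r/K)/2$. Let $p_t(S)$ be the fraction of the files of round $t$ that are correctly mapped by some node of $S$. Let $k_t$ be the least $k$ with $p_t([k])\ge y$. Since $k_t\in[K]$, some $t<D$ has $k_{t+1}\le k_t$.

For $S=[k_t]$ we have $p_{t+1}(S)\ge y$. A single node maps at most a fraction $r/K$ of the files, so $1-p_t(S)\ge1-y-r/K=y$.

Apply (6) to the window from $\tau_t$ to the end of Map phase $t+1$, with the nodes of $S$ first. The two cases in Step 1 of Lemma 2 show that the load of round $t$ is at least

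$$p_{t+1}(S)\min\{\beta,\ 1-p_t(S)\}-o(1)\ge y^2-o(1).$$

*Achievability.* Use $m$ copies of the hypercube $[K]^d$, with $d=b^{2m}$. In a round congruent to $j$ modulo $m$, where $0\le j<m$, give the first $j$ copies dimension $b^{2m-j}$ and the other copies dimension $b^{m-j}$. Each node maps at most $rN/K$ files.

In the following round, the first $j+1$ copies have dimension $b^{2m-j-1}$ and the others have dimension $b^{m-j-1}$. This description also holds for $j=m-1$.

For each pair consisting of a file copy and a function copy, run the shuffle (2). Here $a$ is the current dimension of the file copy and $s$ is the next dimension of the function copy. We have $s/(a+s-1)\le s/a\le1/b$, unless the file copy is among the last $m-j$ and the function copy is among the first $j+1$. These exceptional pairs have load at most 1, and they form a fraction

$$\frac{(m-j)(j+1)}{m^2}\le\frac14\left(1+\frac1m\right)^2$$

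of all pairs. ∎
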